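# A SUM-OF-SQUARES PROOF OF THE EQUIVALENCE THEOREM FOR TRACE-PENALTY MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen, Yang, Liu and Zhang showed that, for a real symmetric matrix with eigenvalues $\lambda_1\le\dots\le\lambda_n$, trace minimization over $k$ orthonormal vectors and its quadratic penalty model yield the same eigenspaces exactly when the penalty parameter exceeds $\max(0,\lambda_k)$. We give a short algebraic proof of this theorem, including the formula for all global minimizers. For a positive penalty parameter, one QR factorization turns the objective into a constant plus a sum of squares, from which the minimizers can be read off. The proof needs no derivatives, no compactness argument and no quoted eigenvalue inequality. Repeated eigenvalues require no separate treatment.

**Key words.** eigenspace computation, exact penalty, QR factorization, sum of squares

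**AMS subject classification.** 15A18, 15A23, 65F15, 90C26

## 1. Introduction.

Many large-scale eigensolvers are derived from an optimization model. For a symmetric matrix $A\in\mathbb R^{n\times n}$ with eigenvalues $\lambda_1\le\dots\le\lambda_n$, the standard model for the $k$ smallest eigenvalues goes back to Fan [3]:

$$\min_{X\in\mathbb R^{n\times k}}\ \operatorname{tr}(X^{\mathrm T}AX)\quad\text{s.t.}\quad X^{\mathrm T}X=I. \tag{1.1}$$

Orthogonalization and Rayleigh-Ritz steps become expensive when $k$ is large. This led Wen, Yang, Liu and Zhang [10] to the unconstrained trace-penalty model

$$\min_{X\in\mathbb R^{n\times k}}\ f_\mu(X):=\frac12\operatorname{tr}(X^{\mathrm T}AX)+\frac\mu4\|X^{\mathrm T}X-I\|_F^2. \tag{1.2}$$

Their main theorem [10, Theorem 2.1] says that the two models yield the same eigenspaces if and only if $\mu>\max(0,\lambda_k)$. It also gives the global minimizers of (1.2) in that case.

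Two routes to this result are available. The first passes through stationary points and compares the objective values of different selections of eigenvectors. It underlies the proof in [10], as well as the proofs for the weighted model of Gao, Li and Shen [4] and the symplectic model of Wang, Xiao and Liu [9]. The second rewrites (1.2) as the symmetric low-rank product model of Liu, Wen and Zhang [8], and then invokes a semidefinite version of the Eckart-Young theorem [2].

This paper takes a more direct route. Both models are unchanged when $X$ is multiplied on the right by an orthogonal matrix. We use this freedom to make $X$ *lower triangular in an eigenbasis of $A$*. The $j$-th column then involves only the eigenvalues $\lambda_j,\dots,\lambda_n$, and completing one square finishes the argument.

Both ingredients have precedents. Choosing vectors adapted to a nested family of eigenspaces is the device behind the Courant-Fischer theorem and the extremum principles of Wielandt [11] and of Hersch and Zwahlen [6]; see also [5]. For $X$ with orthonormal columns, our Lemma 2.2 is that classical argument. A square is also completed in [10], after $X$ has been restricted to an invariant subspace. What we add is the observation that the triangular form needs neither orthonormal columns nor full rank, so the square can be completed at *every* $X$. We are not aware of an earlier proof of the theorem along these lines.

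Section 2 states the theorem and the identity behind it. Section 3 compares the argument with existing ones, and Section 4 concludes. The complete proof is in Appendix A.

## 2. Trace-Penalty Minimization: An Algebraic Analysis.

### 2.1. Equivalence of the Two Models.

Let $1\le k\le n$. By the spectral theorem, we may fix an orthonormal basis $q_1,\dots,q_n$ with $Aq_i=\lambda_iq_i$. Write

$$Q_i=[q_1,\dots,q_i],\qquad \Lambda_k=\operatorname{diag}(\lambda_1,\dots,\lambda_k).$$

Since eigenvectors are not unique, we collect all possible choices of $Q_k$ in the set

$$\mathcal U=\{U\in\mathbb R^{n\times k}:\ AU=U\Lambda_k,\ U^{\mathrm T}U=I\}. \tag{2.1}$$

The column spaces of these matrices are the $k$-dimensional eigenspaces belonging to the $k$ smallest eigenvalues. We call them *optimal eigenspaces*.

Following [10], we call (1.1) and (1.2) *equivalent* when both have global minimizers and every global minimizer of either one spans an optimal eigenspace. Existence is mentioned explicitly so that the definition is not satisfied vacuously when $\mu\le0$.

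**THEOREM 2.1** (Wen, Yang, Liu and Zhang [10]). *Let $A\in\mathbb R^{n\times n}$ be symmetric, $1\le k\le n$ and $\mu\in\mathbb R$. The models (1.1) and (1.2) are equivalent exactly when*

$$\mu>\max(0,\lambda_k). \tag{2.2}$$

*Under this condition, the global minimizers of (1.2) are precisely the matrices with a singular value decomposition*

$$\hat X=U(I-\Lambda_k/\mu)^{1/2}V^{\mathrm T},\qquad U\in\mathcal U,\quad V\in\mathbb R^{k\times k}\ \text{orthogonal}. \tag{2.3}$$

We prove the theorem in Appendix A.2.

### 2.2. Triangular Form and the Sum of Squares.

For $Y=[y_1,\dots,y_k]\in\mathbb R^{n\times k}$, define

$$\Delta(Y):=\operatorname{tr}(Y^{\mathrm T}AY)-\operatorname{tr}(\Lambda_kY^{\mathrm T}Y)=\sum_{j=1}^k y_j^{\mathrm T}(A-\lambda_jI)y_j. \tag{2.4}$$

Clearly $\Delta(Y)=0$ whenever $AY=Y\Lambda_k$. In general $\Delta$ can be negative, but a rotation removes all the negative contributions.

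**LEMMA 2.2.** *For every $X\in\mathbb R^{n\times k}$ there is an orthogonal $V\in\mathbb R^{k\times k}$ such that $Y=XV$ satisfies*

$$\Delta(Y)=\sum_{j=1}^k\sum_{i=j}^n(\lambda_i-\lambda_j)(q_i^{\mathrm T}y_j)^2\ \ge\ 0. \tag{2.5}$$

*For this $Y$, the equality $\Delta(Y)=0$ implies $AY=Y\Lambda_k$.*

The proof, in Appendix A.1, is a single QR factorization. For $\mu>0$ and this $Y$, completing a square gives

$$f_\mu(X)=c+\frac12\sum_{j=1}^k\sum_{i=j}^n(\lambda_i-\lambda_j)(q_i^{\mathrm T}y_j)^2+\frac\mu4\big\|Y^{\mathrm T}Y-(I-\Lambda_k/\mu)\big\|_F^2, \tag{2.6}$$

where $c$ does not depend on $X$; see (A.1). This identity explains the theorem. The double sum asks that $Ay_j=\lambda_jy_j$. The last term asks that the $y_j$ be mutually orthogonal with squared lengths $1-\lambda_j/\mu$. These numbers are all positive exactly when $\mu>\lambda_k$.

### 2.3. Extensions.

The proof also determines all global minimizers when $0<\mu\le\lambda_k$; see (A.3). Their rank is the number of eigenvalues smaller than $\mu$.

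For a complex Hermitian $A$, the same proof applies with conjugate transposes, a unitary $V$, and $|q_i^*y_j|^2$ in (2.5).

For a generalized eigenvalue problem with $B$ symmetric positive definite, $X^{\mathrm T}X$ is replaced by $X^{\mathrm T}BX$ in both models. The substitution $Z=B^{1/2}X$ reduces them to (1.1) and (1.2) for $B^{-1/2}AB^{-1/2}$. Hence Theorem 2.1 holds with the generalized eigenvalues of $(A,B)$, and with $\mathcal U$ defined by $AU=BU\Lambda_k$ and $U^{\mathrm T}BU=I$.

## 3. Comparison with Existing Proofs.

The proof in [10, Appendix A.1] begins by restricting attention to $X=UW$, where $U$ consists of $k$ eigenvectors. This reduction is asserted there. To justify it, one shows that a minimizer exists and deduces from $\nabla f_\mu=0$ that its column space is invariant under $A$. The proof then minimizes over $W$ and compares the selections $U$ by means of a monotone, piecewise quadratic function. This shows that the matrices (2.3) are optimal. To exclude other minimizers, one must still trace the equality cases. The description of the minimizers of (1.1) is taken as known.

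The low-rank route rests on the identity

$$f_\mu(X)=\frac\mu4\big\|XX^{\mathrm T}-(I-A/\mu)\big\|_F^2+\text{const},\qquad \mu>0.$$

It is brief if one may quote the description of all best positive semidefinite approximations of rank at most $k$. By the same identity, however, that description is a restatement of what has to be proved about (1.2). Theorems of Eckart-Young type are in turn commonly derived from a result such as von Neumann's trace inequality [1, Section 3.1.3], or from an analysis of stationary points [7, Section A.5], [12, Appendix F]. If the trace inequality is used, its equality case is needed as well in order to find all minimizers.

Table 1 lists what each route requires when written out in full. All three use the spectral theorem.

TABLE 1. *Ingredients of a complete proof of Theorem 2.1.*

| Task | Stationary points | Low-rank approximation | This paper |
|---|---|---|---|
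| Reach the eigenvectors | compactness, gradient equation | von Neumann's inequality | QR factorization |
| Find the minimum value | minimize for each selection, then compare selections | minimize over singular values | complete one square |
| Find all minimizers | equality cases of both steps | equality case of von Neumann's inequality | read off from (2.6) |
| Solve (1.1) | Fan's theorem with its equality case | von Neumann's inequality again | read off from (2.5) |

## 4. Conclusion.

For a positive penalty parameter, the trace-penalty function in triangular coordinates is a constant plus a sum of squares. The threshold $\lambda_k$ and the full set of global minimizers follow from this representation, and the same coordinates solve the constrained model. The argument concerns global minimizers. The separate results of [10] on other stationary points and on the Hessian are neither used nor reproved here.

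## Appendix A. Proofs.

Besides the spectral theorem, we use only the QR factorization: every real $k\times n$ matrix, of any rank, can be written as $VR$, where $V\in\mathbb R^{k\times k}$ is orthogonal and $R_{ji}=0$ for $i<j$.

### A.1. Proof of Lemma 2.2.

Take a QR factorization $X^{\mathrm T}Q_n=VR$ and put $Y=XV$. Then $Y^{\mathrm T}Q_n=R$, so $q_i^{\mathrm T}y_j=0$ for $i<j$. Expanding $y_j$ in the eigenbasis gives

$$(A-\lambda_jI)y_j=\sum_{i=j}^n(\lambda_i-\lambda_j)(q_i^{\mathrm T}y_j)\,q_i .$$

Taking the inner product with $y_j$ and summing over $j$ yields (2.5), in which every term is nonnegative. If the sum is zero, then every product $(\lambda_i-\lambda_j)(q_i^{\mathrm T}y_j)$ is zero, so $(A-\lambda_jI)y_j=0$ for all $j$. ∎

### A.2. Proof of Theorem 2.1.

Right multiplication by an orthogonal matrix preserves both objective functions and the constraint in (1.1). Given $X$, let $Y=XV$ be as in Lemma 2.2.

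*The constrained model.* If $X^{\mathrm T}X=I$, then $Y^{\mathrm T}Y=I$ and

$$\operatorname{tr}(X^{\mathrm T}AX)=\operatorname{tr}\Lambda_k+\Delta(Y)\ge\operatorname{tr}\Lambda_k .$$

The bound is attained at $Q_k$, and by the lemma equality forces $Y\in\mathcal U$. Thus (1.1) has global minimizers, and each spans an optimal eigenspace. It remains to decide when the same holds for (1.2).

*The penalty model with $\mu>0$.* Let $M=I-\Lambda_k/\mu$, and let $M_+$ be obtained from $M$ by replacing its negative entries with zero. For every $Z\in\mathbb R^{n\times k}$,

$$\frac\mu4\|Z^{\mathrm T}Z-M\|_F^2=\frac\mu4\|Z^{\mathrm T}Z-I\|_F^2+\frac12\operatorname{tr}\big(\Lambda_k(Z^{\mathrm T}Z-I)\big)+\frac1{4\mu}\operatorname{tr}(\Lambda_k^2).$$

Adding $\frac12\Delta(Z)$ to both sides and rearranging, we obtain

$$f_\mu(Z)=c+\frac12\Delta(Z)+\frac\mu4\|Z^{\mathrm T}Z-M\|_F^2,\qquad c=\frac12\operatorname{tr}\Lambda_k-\frac1{4\mu}\operatorname{tr}(\Lambda_k^2). \tag{A.1}$$

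The matrix $Y^{\mathrm T}Y$ has a nonnegative diagonal. Comparing entry by entry, $M_+$ is the unique nearest matrix to $M$ with this property. Since also $\Delta(Y)\ge0$, identity (A.1) gives

$$f_\mu(X)=f_\mu(Y)\ \ge\ c+\frac\mu4\|M_+-M\|_F^2, \tag{A.2}$$

and equality forces

$$AY=Y\Lambda_k,\qquad Y^{\mathrm T}Y=M_+ . \tag{A.3}$$

Conversely, (A.1) shows that every solution of (A.3) attains the bound in (A.2), and $Q_kM_+^{1/2}$ is one such solution. Hence global minimizers exist, and they are exactly the matrices $YV^{\mathrm T}$ with $Y$ satisfying (A.3) and $V$ orthogonal.

If $\mu>\lambda_k$, then $M_+=M$ is positive definite and commutes with $\Lambda_k$. So (A.3) says precisely that $U=YM^{-1/2}$ belongs to $\mathcal U$. This proves (2.3), and each minimizer spans the same optimal eigenspace as its factor $U$.

If $\mu\le\lambda_k$, then (A.3) gives $y_k=0$. Every minimizer then has rank less than $k$, and equivalence fails.

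*The penalty model with $\mu\le0$.* If $\mu<0$, or if $\mu=0$ and $\lambda_1<0$, then $f_\mu([tq_1,0,\dots,0])\to-\infty$ as $t\to\infty$, so there is no minimizer. If $\mu=0$ and $\lambda_1\ge0$, then $X=0$ is a minimizer. In each case equivalence fails. ∎

## REFERENCES

[1] A. S. Bandeira, A. Singer, and T. Strohmer, *Mathematics of Data Science*, arXiv:2607.11938, 2026.

[2] C. Eckart and G. Young, *The approximation of one matrix by another of lower rank*, Psychometrika, 1 (1936), pp. 211–218.

[3] K. Fan, *On a theorem of Weyl concerning eigenvalues of linear transformations. I*, Proc. Nat. Acad. Sci. U.S.A., 35 (1949), pp. 652–655.

[4] W. Gao, Y. Li, and H. Shen, *Weighted trace-penalty minimization for full configuration interaction*, arXiv:2301.07270, 2023.

[5] U. Helmke and J. Rosenthal, *Eigenvalue inequalities and Schubert calculus*, Math. Nachr., 171 (1995), pp. 207–225.

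[6] J. Hersch and B. Zwahlen, *Évaluations par défaut pour une somme quelconque de valeurs propres $\gamma_k$ d'un opérateur $C=A+B$ à l'aide de valeurs propres $\alpha_i$ de $A$ et $\beta_j$ de $B$*, C. R. Acad. Sci. Paris, 254 (1962), pp. 1559–1561.

[7] C. Josz and W. Ouyang, *Computing Kurdyka-Łojasiewicz exponents via composition and symmetry*, arXiv:2602.22553, 2026.

[8] X. Liu, Z. Wen, and Y. Zhang, *An efficient Gauss-Newton algorithm for symmetric low-rank product matrix approximations*, SIAM J. Optim., 25 (2015), pp. 1571–1608.

[9] J. Wang, N. Xiao, and X. Liu, *Exact quadratic penalty function for symplectic eigenvalue problem*, arXiv:2604.19229, 2026.

[10] Z. Wen, C. Yang, X. Liu, and Y. Zhang, *Trace-penalty minimization for large-scale eigenspace computation*, J. Sci. Comput., 66 (2016), pp. 1175–1203. Theorem and section numbers refer to the manuscript version.

[11] H. Wielandt, *An extremum property of sums of eigenvalues*, Proc. Amer. Math. Soc., 6 (1955), pp. 106–110.

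[12] C. Xu, P. Yang, and H. Wu, *Weighted low-rank approximation via stochastic gradient descent on manifolds*, arXiv:2502.14174, 2025.
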